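# A Short Proof of the Zero-Variance Theorem for Filtered Importance Sampling Estimators

Claude

*Autonomous unpublished manuscript*

Consider the linear system for the expected discounted reward of a Markov chain with nonnegative rewards. With each finite nonnegative solution $u$, Awad, Glynn, and Rubinstein associate a Markovian importance measure and a filtered estimator. Their main theorem states that the estimator equals $u(X_0)$ almost surely on terminating paths, and also on nonterminating paths if $u$ is the minimal nonnegative solution. We give a short proof with no added hypotheses: the estimator is at most $u(X_0)$, and its mean is again a nonnegative solution, so minimality forces equality. The proof needs neither an unbiasedness theorem nor a remainder estimate. A variant proves their analog for diffusions, under their smoothness, positivity, boundedness, and integrability assumptions.

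*Key words*: importance sampling; Markov process; minimal nonnegative solution

*MSC2000 subject classification*: Primary: 65C40; secondary: 65C05

**1. Introduction.** Importance sampling computes an expectation by simulating under a different probability measure and weighting the output by a likelihood ratio. When the quantity of interest is a sum of rewards earned by a Markov chain $X$, each reward can be weighted by the likelihood ratio accumulated when it is earned. The result is a *filtered* estimator (Glasserman [5]). Filtered estimators with zero variance are of interest because they tell the simulationist which importance measure to approximate.

Such estimators appear, for particular classes of models, in Booth [3], Kollman et al. [9], Baggerly et al. [2], and L'Ecuyer and Tuffin [10]. The general result is due to Awad et al. [1, Theorem 2]. It allows a general state space, unbounded nonnegative rewards, arbitrary positive discount factors, and a horizon $T$ that is a possibly infinite hitting time. A finite nonnegative solution $u$ of the associated linear system determines an importance measure $Q$ and an estimator $W$. The theorem asserts that $W=u(X_0)$ holds $Q$-a.s. on $\{T<\infty\}$, and on $\{T=\infty\}$ as well if $u$ is minimal.

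The first assertion is algebraic, and it suffices under conditions that force termination, such as those of Meester [11]. The substance lies in the second, because $T$ can be infinite $Q$-a.s. even when it is a.s. finite in the original model. See [1, Example 10] and, for diffusions, Hartmann and Jöster [6] and Hartmann et al. [7].

The only earlier proof of the full statement that we know is the one in [1]. It writes $u(X_0)$ as a partial sum of $W$ plus a remainder, and disposes of the remainder in four steps. The mean of the remainder is transferred to the original measure by an $n$-step change of measure. It is then identified with a tail of the reward series, using the probabilistic representation of the minimal solution. Dominated convergence sends this tail to zero. Finally, Fatou's lemma and monotonicity give almost sure convergence. One could instead invoke the unbiasedness theorem [1, Theorem 1], or the second-moment formula [1, Theorem 5] that rests on it. That moves the work into the proof of unbiasedness, which establishes absolute continuity on suitable sets of paths of each length.

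Our proof, in §2, consists of two observations:

- The estimator satisfies $W\le u(X_0)$ a.s., with equality on $\{T<\infty\}$.
- Its mean is a nonnegative solution of the same linear system.

If $u$ is minimal, the mean of $W$ must therefore equal its upper bound, and the theorem follows. The first observation is also what makes the second easy, since it shows that transitions which $Q$ never samples contribute nothing to the equation for the mean. Thus the two measures are compared over one transition only, and the minimal solution enters only through its definition.

The ingredients are familiar. The first observation is the telescoping identity of [1], written as a backward composition of random affine maps (cf. Diaconis and Freedman [4]). The second is a first-step decomposition, used for the original chain in, e.g., [11, §2]. The use of minimality parallels the classical fact that a potential has no nonzero nonnegative harmonic minorant (Revuz [12]). Our contribution is to combine these so that no remainder has to be analyzed. In §3 we treat the diffusion analog [1, Theorem 4], again by comparing a pathwise bound with a mean.

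**2. The zero-variance theorem for Markov chains.** Let $X=(X_n\colon n\ge0)$ be a Markov chain with transition kernel $P$ on a measurable space $S$. All sets and functions are taken to be measurable. Fix $K\subset S$, possibly empty, and put $T=\inf\{n\ge 0\colon X_n\in K\}$. Given $f\colon S\to[0,\infty)$, $g\colon S\times S\to[0,\infty)$, and $\beta\colon S\times S\to(0,\infty)$, the expectation of interest is $\alpha(x)=\mathrm E_xZ$, where

$$Z=f(X_0)+\sum_{i=1}^{T}\big[f(X_i)+g(X_{i-1},X_i)\big]\prod_{j=1}^{i}\beta(X_{j-1},X_j).$$

**Assumption 1.** *The function $u\colon S\to[0,\infty)$ solves*

$$u(x)=\begin{cases}f(x)+\displaystyle\int_S\beta(x,y)[g(x,y)+u(y)]\,P(x,dy), & x\notin K,\\[1ex] f(x), & x\in K.\end{cases}\tag{1}$$

As in [1], $u^*$ denotes the minimal nonnegative solution of (1). It equals $\alpha$; this standard fact is not used in the proof below, but we verify it in Remark 1.

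Put $D(x)=\{y\colon g(x,y)+u(y)>0\}$. If $x\notin K$ and $u(x)>f(x)$, define

$$M(x,dy)=\frac{\beta(x,y)[g(x,y)+u(y)]}{u(x)-f(x)}\,P(x,dy),\qquad l(x,y)=\frac{u(x)-f(x)}{\beta(x,y)[g(x,y)+u(y)]}\quad\text{for } y\in D(x).$$

For all other $x$ let $M(x,\cdot)=P(x,\cdot)$, and for all other pairs $(x,y)$ let $l(x,y)=1$. Under the importance measure $Q$, the chain has kernel $M$ and an arbitrary initial distribution. We write $Q_x$ when $X_0=x$. The filtered estimator is

$$W=f(X_0)+\sum_{i=1}^{T}\big[f(X_i)+g(X_{i-1},X_i)\big]\prod_{j=1}^{i}\beta(X_{j-1},X_j)\,l(X_{j-1},X_j).\tag{2}$$

**Theorem 1** (Awad et al. [1, Theorem 2]). *Under Assumption 1:*

(i) *$W=u(X_0)$, $Q$-a.s. on $\{T<\infty\}$.*

(ii) *If $u=u^*$, then $W=u^*(X_0)$, $Q$-a.s.*

**Proof.** For $x\notin K$,

$$u(x)=f(x)+\beta(x,y)l(x,y)[g(x,y)+u(y)]\quad\text{for $M(x,\cdot)$-a.e. } y,\tag{3}$$

$$l(x,y)M(x,dy)=P(x,dy)\quad\text{on } D(x).\tag{4}$$

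If $u(x)>f(x)$, both follow by substitution, since $M(x,\cdot)$ is carried by $D(x)$. If $u(x)=f(x)$, they hold because $l(x,\cdot)=1$, $M(x,\cdot)=P(x,\cdot)$, and the integral in (1) is zero.

Consider the nondecreasing affine maps

$$F_n(t)=f(X_n)+I(X_n\notin K)\,\beta(X_n,X_{n+1})\,l(X_n,X_{n+1})\,[g(X_n,X_{n+1})+t].$$

Multiplying out shows that $W_n=F_0\circ\cdots\circ F_{n-1}(0)$ consists of the $f$-terms of (2) with $i<n$ and the $g$-terms with $i\le n$, so $W_n\nearrow W$. By (3) and the boundary condition, $u(X_n)=F_n(u(X_{n+1}))$ for all $n$, $Q$-a.s. Hence

$$u(X_0)=F_0\circ\cdots\circ F_{n-1}(u(X_n))\ \ge\ F_0\circ\cdots\circ F_{n-1}(0)=W_n,$$

with equality when $n>T$, because $F_T$ is a constant map. This proves (i), and shows that $W\le u(X_0)$, $Q$-a.s.

Now put $v(x)=\mathrm E_{Q_x}W$, so that $0\le v\le u$, and $v=f$ on $K$. For $X_0=x\notin K$ we have $W=F_0(W')$, where $W'$ is (2) evaluated on the path $(X_1,X_2,\dots)$. The Markov property gives

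$$\begin{aligned}v(x)&=f(x)+\int_S\beta(x,y)[g(x,y)+v(y)]\,l(x,y)M(x,dy)\\&=f(x)+\int_S\beta(x,y)[g(x,y)+v(y)]\,P(x,dy).\end{aligned}\tag{5}$$

The second equality follows from (4), because $v\le u$ forces $g(x,y)+v(y)=0$ off $D(x)$. Thus $v$ is a nonnegative solution of (1) lying below $u$. If $u$ is minimal, then $v=u$. The nonnegative random variable $u(x)-W$ then has mean zero under $Q_x$, and so vanishes $Q_x$-a.s. Since $x$ is arbitrary, (ii) follows. □

The next two remarks, which the proof does not require, connect the theorem with the expectation $\alpha$.

**Remark 1 (The minimal solution is $\alpha$).** Write (1) as $u=\Phi u$. Let $Z_n$ be $W_n$ with $l$ replaced by $1$, so that $Z_n\nearrow Z$, and put $\alpha_n(x)=\mathrm E_xZ_n$. Then $\alpha_0=0$, and $\alpha_{n+1}=\Phi\alpha_n$ by the Markov property. Monotone convergence gives $\alpha=\Phi\alpha$. Because $\Phi$ preserves order, induction shows that every nonnegative solution dominates every $\alpha_n$, and hence $\alpha$. So $u^*$ exists and equals $\alpha$.

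**Remark 2 (Nonminimal solutions).** Let $u$ be any function satisfying Assumption 1, and put $v_n(x)=\mathrm E_{Q_x}W_n\le u(x)$. The computation (5) gives $v_{n+1}=\Phi v_n$, with $v_0=0$. Hence $v_n=\alpha_n$ and $\mathrm E_{Q_x}W=u^*(x)$. This recovers the unbiasedness result [1, Theorem 1] in the case where $u$ solves (1). Together with $W\le u(x)$, it shows that $W=u(x)$ holds $Q_x$-a.s. if and only if $u(x)=u^*(x)$.

**Example 1 (An unsampled transition).** Following [1, Example 10(i)], take $S=\{0,1\}$, $K=\{0\}$, $P(1,0)=q\in(0,1)$, $f(x)=x$, $g=0$, and $\beta=1$. Then $D(1)=\{1\}$ and $l(1,1)=1-q$. Under $Q_1$ the chain stays at $1$ forever, so $Q_1$ and the original law are mutually singular. The first line of (5) reads $v(1)=1+(1-q)v(1)$. This is nevertheless Equation (1), because the missing term $qv(0)$ is zero.

**3. The zero-variance theorem for stochastic differential equations.** In continuous time there is no first step on which to condition, and we compute the mean of the estimator by Girsanov's theorem, which is also used in [1]. The pathwise bound again removes the need to analyze a remainder under the importance measure.

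Let $B$ be standard Brownian motion in $\mathbb R^d$. Under $\mathrm P_x$, let $X$ be the solution in $\mathbb R^m$ of

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=x,\tag{6}$$

where $\mu$ and $\sigma$ are Lipschitz. Let $T$ be the hitting time of a closed set $K$. Let $f,g\colon\mathbb R^m\to[0,\infty)$, and let $h\colon\mathbb R^m\to\mathbb R$ be locally integrable along the paths of $X$, so that $\beta(t)=\exp\big(\int_0^th(X(s))\,ds\big)$ is defined. Put $\alpha(x)=\mathrm E_xZ$, where

$$Z=\int_0^Tf(X(s))\beta(s)\,ds+I(T<\infty)g(X(T))\beta(T).$$

We write $\mathcal Au=\mu^{\top}\nabla u+\frac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2u)$. The following conditions are those of [1, Assumption 3].

**Assumption 2.** *The function $u\in C^2(\mathbb R^m)$ satisfies:*

(i) *$\mathcal Au+hu=-f$ and $u>0$ on $K^C$, and $u=g$ on $K$;*

(ii) *$\eta=\sigma^{\top}\nabla u/u$ is bounded on $K^C\cap\{u>\delta\}$ for each $\delta>0$;*

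(iii) *$\mathrm E_x\int_0^t\beta^2(s)\|(\sigma^{\top}\nabla u)(X(s))\|^2\,ds<\infty$ for each $t>0$;*

(iv) *$\mathrm E_x\,\beta(t\wedge T)u(X(t\wedge T))\to\mathrm E_x\,I(T<\infty)\beta(T)g(X(T))$ as $t\to\infty$.*

Put $T_n=n\wedge T\wedge\inf\{t\ge0\colon u(X(t))\le1/n\}$. As in [1, Remark 8], under the importance measure $Q_x$ the process starts at $x$ and solves

$$dX(t)=(\mu+\sigma\eta)(X(t))\,dt+\sigma(X(t))\,dB(t)$$

on each interval $[0,T_n]$, with $B$ now a Brownian motion under $Q_x$. On these intervals define

$$L(t)=\exp\Big(-\int_0^t\eta(X(s))^{\top}dB(s)-\frac12\int_0^t\|\eta(X(s))\|^2\,ds\Big),$$

and put

$$W_n=\int_0^{T_n}f(X(s))\beta(s)L(s)\,ds+I(X(T_n)\in K)\,g(X(T_n))\beta(T_n)L(T_n).$$

The filtered estimator $W$ is the increasing limit of $W_n$.

Since $u$ is continuous and positive off $K$, any path that is continuous up to $T$ has $T_n\nearrow T$. Moreover, $T_n=T$ for large $n$ if $T<\infty$ and $g(X(T))>0$. On such paths,

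$$W=\int_0^Tf(X(s))\beta(s)L(s)\,ds+I(T<\infty)g(X(T))\beta(T)L(T),$$

where the last term is read as zero if $g(X(T))=0$. This is the formula used in [1]. For the same reason, if $Z_n$ denotes $W_n$ with $L$ replaced by $1$, then $Z_n\nearrow Z$, $\mathrm P_x$-a.s.

Besides Itô's formula, we use two standard results (Karatzas and Shreve [8, §§3.5, 5.2, 5.3]):

- *Girsanov's theorem.* If $\theta$ is bounded, progressively measurable, and zero after a fixed time, then $\exp\big(-\int_0^t\theta^{\top}dB-\frac12\int_0^t\|\theta\|^2ds\big)$ is a martingale. Under the measure whose density is its terminal value, $B(t)+\int_0^t\theta\,ds$ is a Brownian motion.
- *Uniqueness for Lipschitz coefficients.* A process that solves (6) up to a stopping time agrees until then with the strong solution, whose law is determined by $x$.

**Theorem 2** (Awad et al. [1, Theorem 4]). *Under Assumption 2, $\alpha(x)=u(x)$, and $W=u(x)$, $Q_x$-a.s.*

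**Proof.** Under $\mathrm P_x$, Itô's formula and conditions (i) and (iii) give

$$u(x)=\mathrm E_x\int_0^{t\wedge T}f(X(s))\beta(s)\,ds+\mathrm E_x\,\beta(t\wedge T)u(X(t\wedge T)).$$

Letting $t\to\infty$ and using (iv), we obtain $u(x)=\alpha(x)$.

Under $Q_x$, on $[0,T_n]$ and with all functions evaluated at $X(t)$,

$$du=(\mathcal Au+u\|\eta\|^2)\,dt+u\,\eta^{\top}dB,\qquad dL=-L\,\eta^{\top}dB.$$

The product rule gives $d(\beta Lu)=\beta L(\mathcal Au+hu)\,dt=-\beta Lf\,dt$. Since $u\ge0$ everywhere and $u=g$ on $K$,

$$W_n\le\int_0^{T_n}f(X(s))\beta(s)L(s)\,ds+\beta(T_n)L(T_n)u(X(T_n))=u(x).$$

Hence $W\le u(x)$, $Q_x$-a.s.

By (ii), Girsanov's theorem applies to $\theta(t)=\eta(X(t))I(t<T_n)$. So $L(\cdot\wedge T_n)$ is a martingale, and under the measure $L(T_n)\,dQ_x$ the process $X$ solves (6) up to $T_n$. The martingale property (with Tonelli's theorem) and uniqueness give, in turn,

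$$\mathrm E_{Q_x}W_n=\mathrm E_{Q_x}\big[L(T_n)Z_n\big]=\mathrm E_xZ_n.$$

By monotone convergence, $\mathrm E_{Q_x}W=\alpha(x)=u(x)$. Thus $u(x)-W$ is nonnegative with mean zero, and so vanishes $Q_x$-a.s. □
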